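\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ASCI}{\textup{\texttt{ASCI}}}
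\newcommand{\ASCIFIT}{\textup{\texttt{ASCIFIT}}}
\newcommand{\GAMEFIT}{\textup{\texttt{GAMEFIT}}}

\title{\bf The Limits of Sign-Corrupted Isotonic Regression\\ under Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial sign-corrupted isotonic (\ASCI) regression, introduced by Shrotriya and Neykov, asks for a monotone signal $\mu_i\ge\eta>0$ from responses $\xi_i(\mu_i+\eps_i)$ with arbitrary signs $\xi_i$. Their $n^{-2/3}$ guarantee also covers the mixture $\xi_i\mu_i+\eps_i$, provided that the signs are independent of the Gaussian errors. We determine how far this independence can be relaxed. Let the signs share at most $B$ nats of information with the errors, and let the signal have total variation at most $V\in[1,n/2]$. Assume that $\eta$ is known and bounded below, and that the noise level $\sigma$ lies between two known positive constants. We show that the minimax mean squared error is of order $(V/n)^{2/3}+\kappa$, where
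\[
\kappa=\min\left\{\frac{2B}{n},\ \frac{\pi^2}{4\min\{\eta^2/\sigma^2,\ \log(n/V)\}}\right\}.
\]
It equals $(1+o(1))\sigma^2\kappa$ when $\eta$, $n/V$ and $B/(nV^2)^{1/3}$ all tend to infinity. For fixed $V$, the rate $n^{-2/3}$ therefore survives $O(n^{1/3})$ nats of dependence and no more. Under unrestricted dependence the signal is not identifiable, however large $\eta$ is: for large $\eta$ we construct two constant signals, about $\pi\sigma^2/\eta$ apart, that generate exactly the same data distribution. The upper bounds come from polynomial-time estimators that do not use $\sigma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In isotonic regression one estimates a nondecreasing vector $\bmu=(\mu_1,\dots,\mu_n)^\top$ from the responses $\mu_i+\eps_i$. With Gaussian errors and bounded total variation, the minimax mean squared error is of order $n^{-2/3}$. \citet{SN} showed that, for signals bounded away from zero, this rate persists when an adversary chooses the sign of every response.

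\begin{definition}[\ASCI{} regression, \citealp{SN}]\label{def:asci}
The observations are $R_i=\xi_i(\mu_i+\eps_i)$ for $i\in[n]$. Here $0<\eta\le\mu_1\le\dots\le\mu_n$, the $\eps_i$ are i.i.d.\ $\cN(0,\sigma^2)$, and the signs $\xi_i\in\{-1,1\}$ may depend on the errors in any way.
\end{definition}

Both motivating examples of that paper, a Gaussian mixture with ordered means and a non-convex sequence model, have a slightly different form:
\begin{equation}\label{eq:mix}
R_i=\xi_i\mu_i+\eps_i .
\end{equation}
Here the sign acts on the signal alone. These examples reduce to Definition~\ref{def:asci} because their signs are \emph{independent} of the errors, so that the products $\xi_i\eps_i$ are again i.i.d.\ Gaussian. Thus the existing theory permits arbitrary dependence in Definition~\ref{def:asci}, and none in \eqref{eq:mix}. We determine how much dependence can be permitted in \eqref{eq:mix}, and what each larger amount costs.

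\subsection{\ASCI{} regression with information leakage}

We work in a model that contains both forms.

\begin{definition}[$\ASCI(B)$ regression]\label{def:leak}
Let $B\in[0,\infty]$. The observations are
\begin{align}
R_i&=\xi_i(\mu_i+\omega_i\eps_i),\qquad i\in[n],\\
\text{s.t. }\ \eta&\le\mu_1\le\dots\le\mu_n,\qquad \mu_n-\mu_1\le V,\label{eq:class}\\
\text{and }\ \eps_i&\overset{\text{i.i.d.}}{\sim}\cN(0,\sigma^2),\\
\text{and }\ \bxi,\bom&\in\{-1,1\}^n,\qquad I(\bom;\beps)\le B,
\end{align}
where $I$ is mutual information in nats. The adversary chooses the conditional law of $(\bxi,\bom)$ given $\beps$, and this choice may depend on $\bmu$ and $\sigma$.
\end{definition}

When $B=0$ the products $\omega_i\eps_i$ are i.i.d.\ Gaussian, and we recover Definition~\ref{def:asci} for signals of total variation at most $V$. When $B\ge n\log2$ the information constraint is void. Throughout, we fix positive constants $\psi,\Psi,\eta_0$ and assume that
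\begin{equation}\label{eq:standing}
\psi\le\sigma\le\Psi,\qquad \eta\ge\eta_0,\qquad 1\le V\le n/2 .
\end{equation}
The lower bound $1$ on $V$ can be replaced by any positive constant, by a change of units. The observer knows $\eta,V,\psi,\Psi$. The worst-case risk of an estimator and the minimax risk are
\[
\cR(\widehat\bmu):=\sup\ \E\,\frac1n\sum_{i=1}^n(\widehat\mu_i-\mu_i)^2,\qquad \cM:=\inf_{\widehat\bmu}\cR(\widehat\bmu).
\]
The supremum is over the signals and adversaries of Definition~\ref{def:leak}. The infimum is over all estimators, including those that use $\sigma$ and $B$.

\subsection{Special cases of $\ASCI(B)$ regression}

\begin{example}[Mixture with noise-dependent labels]\label{ex:mix}
Taking $\bom=\bxi$ gives \eqref{eq:mix} with $I(\bxi;\beps)\le B$. This extends Examples~3 and~4 of \citet{SN} to labels that are influenced by the errors. All our lower bounds are proved within this submodel.
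\end{example}

\begin{example}[An adversary with a partial view]\label{ex:view}
Suppose the signs in \eqref{eq:mix} are chosen from a $b$-bit summary of $\beps$. By data processing, we may take $B=b\log 2$. If they are chosen from independent noisy Gaussian copies of the $\eps_i$, each having correlation $\rho$ with its original, we may take $B=-\frac n2\log(1-\rho^2)$.
\end{example}

\subsection{Motivation and focus}

\begin{quote}\itshape
\textbf{Core question:} Up to what leakage $B$ can the \ASCI{} guarantee be extended? Beyond that point, what is the minimax risk, and can it be attained in polynomial time?
\end{quote}

Three difficulties appear once $B>0$.

\smallskip\noindent\textbf{Challenge I (Absolute values do not remove the adversary).} Under Definition~\ref{def:asci} the $|R_i|$ are independent folded normal variables. Now they may be dependent and biased. For instance, $\omega_i=\operatorname{sgn}(\eps_i)$ gives $|R_i|=\mu_i+|\eps_i|$.

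\smallskip\noindent\textbf{Challenge II (The adversary cannot choose magnitudes).} Each error must remain exactly Gaussian, and the adversary only gets to reflect it. This leaves little room in which to make two signals look alike.

\smallskip\noindent\textbf{Challenge III (The usable information is very small).} Against an unrestricted adversary, the statistics that separate two nearby signals have exponentially small means. They must be averaged over long stretches of data, along which the signal moves by much more than these means.

\subsection{Prior and related work}

\noindent\underline{\textbf{Isotonic regression and corruption:}}

\smallskip\noindent
Risk bounds for isotonic least squares, and matching lower bounds, are given by \citet{Zhang}, \citet{CGS} and \citet{BT}. The closest work is \citet{SN}, which treats $B=0$ under the additional assumption that $n^{-1}\sum_i\mu_i^2$ is bounded. We use their estimator \ASCIFIT{} and their monotonicity argument for its moment equation. Recent work on robust mean estimation under constraints \citep{PN} and under mean-shift contamination \citep{DIKL} limits the \emph{fraction} of corrupted points. The latter paper also uses characteristic functions. Our adversary may act on every point. We know of no earlier risk bounds for Definition~\ref{def:leak} with $B>0$.

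\medskip\noindent\underline{\textbf{Skew-symmetric distributions:}}

\smallskip\noindent
A Gaussian variable multiplied by a dependent sign has a generalized skew-normal law, in the tradition of \citet{Azz}. For i.i.d.\ samples with a fixed unknown skewing function, \citet{MGT} construct asymptotically normal estimators of location and scale. Even functions of the error are unaffected by skewing. This is the basis of the estimating equations of \citet{AGS}, and \citet{PG} apply it to the real part of the characteristic function. We use the same invariance, but need bounds that are uniform over all adversaries and all monotone signals, and that survive the loss of the outer sign.

\medskip\noindent\underline{\textbf{Gaussian fixed point walks:}}

\smallskip\noindent
For online discrepancy minimization, \citet{LSS} construct a walk with steps $0,\pm1$ that preserves a Gaussian law. They note that parity rules out steps $\pm1$ alone, and that it can be repaired with a step of length $2$; see also \citet{CGRT}. The two alternating series in our lower bound are, after normalization, the ones that define their walk. What we add is a way of cancelling the parity defect exactly at the point where the responses are folded, and a sharp estimate of the information that the construction uses.

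\medskip\noindent\underline{\textbf{Information budgets:}}

\smallskip\noindent
Mutual information is used to measure adaptivity by \citet{RZ} and \citet{XR}. We convert it into a Euclidean perturbation through the transportation inequality of \citet{Tal}.

\subsection{Main contributions}

Define
\begin{equation}\label{eq:kappa}
N:=\frac nV,\qquad \Lambda^2:=\min\left\{\frac{\eta^2}{\sigma^2},\ \log N\right\},\qquad
\kappa:=\min\left\{\frac{2B}{n},\ \frac{\pi^2}{4\Lambda^2}\right\}.
\end{equation}

\begin{theorem}[Minimax risk under leakage]\label{thm:main}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] There are constants $c,C>0$, depending only on $\psi,\Psi,\eta_0$, such that for every $B\in[0,\infty]$,
\[
c\,(N^{-2/3}+\kappa)\le\cM\le C\,(N^{-2/3}+\kappa).
\]
\item[(b)] Along any sequence of parameters with $\eta\to\infty$, $N\to\infty$ and $B/(nV^2)^{1/3}\to\infty$,
\[
\cM=(1+o(1))\,\sigma^2\kappa .
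\]
\end{enumerate}
Both statements remain true if the adversary is restricted to Example~\ref{ex:mix}.
\end{theorem}

In (b), $\eta$ may grow arbitrarily slowly. The theorem and the results behind it give the following.

\begin{itemize}
\item \textbf{The reach of the \ASCI{} guarantee.} As $N\to\infty$, the classical rate $(V/n)^{2/3}$ is attainable if and only if $B=O(n^{1/3}V^{2/3})$. With one small change, \ASCIFIT{} attains it throughout this range.

\item \textbf{Failure of identifiability at every signal strength.} If the dependence is unrestricted, then for every $\eta$ there are two different constant signals that generate the same law in \eqref{eq:mix} (Theorem~\ref{thm:nonid}). For large $\eta$, the resulting floor on the risk is about $\pi^2\sigma^4/(4\eta^2)$, and this constant is sharp.

\item \textbf{Sharp constants in polynomial time.} In the regime of (b), \ASCIFIT{} is asymptotically minimax when the first term of $\kappa$ is the smaller one. A new estimator, \GAMEFIT, is asymptotically minimax when the second term is smaller.
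\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:proc} describes the two estimators. Section~\ref{sec:upper} states their risk bounds, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\subsection{Notation}

Vectors are bold, $[n]=\{1,\dots,n\}$, $\nn{\mathbf x}^2=n^{-1}\sum_ix_i^2$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. For a random variable, $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Euclidean projection onto the cone of nondecreasing vectors is $\Pi$. We always write $T_i:=|R_i|=|\mu_i+\omega_i\eps_i|$. The letters $c,C$ denote positive constants that depend only on $\psi,\Psi,\eta_0$ and may change from line to line.

\section{Two three-step estimation procedures for $\bmu$}\label{sec:proc}

The mean of $|X|$ for $X\sim\cN(\mu,s^2)$ is
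\[
f(\mu,s):=2s\,\phi(\mu/s)+\mu\,(2\Phi(\mu/s)-1).
\]
It is strictly increasing in $\mu\ge0$. Let $\nu(u,s)$ be the number $\mu\ge\eta$ for which $f(\mu,s)=u\vee f(\eta,s)$. The first procedure is that of \citet{SN}, except that its noise estimate is confined to $[\psi,\Psi]$.

\medskip\noindent\textbf{\ASCIFIT{} (for small leakage).}
\begin{description}
\item[Step I (Isotonic fit).] Compute $\widehat\bT:=\Pi\bT$.
\item[Step II (Moment matching).] Let $G(s):=s^2+n^{-1}\sum_i\nu(\widehat T_i,s)^2$. Let $\widehat\sigma$ minimize $|G(s)-\nn{\bT}^2|$ over $s\in[\psi,\Psi]$.
\item[Step III (Inversion).] Return $\widehat\mu_i:=\nu(\widehat T_i,\widehat\sigma)$.
\end{description}

The second procedure is defined for large $N$. Its tuning parameters are
\[
m:=\left\lceil\frac N{\log^5N}\right\rceil,\quad
\ell:=\sqrt{\log N-12\log\log N},\quad
w:=\Psi+1,\quad d:=\frac{w}{\lceil\sqrt m\,\rceil},\quad
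r(s):=\frac\pi2\max\left\{\frac{s^2}\eta,\frac s\ell\right\}.
\]
For a block $D\subseteq[n]$ of consecutive indices, let $\bar T_D$ be the average of the $T_i$ over $D$. Let $\cG_D$ be the grid of mesh $d$ that runs from $\bar T_D-w$ to $\bar T_D+w$.

\begin{definition}[The threshold game]\label{def:game}
Fix $D$, $u\in\cG_D$ and $r>0$. Two players, Low and High, go through the indices $i\in D$ in increasing order. At index $i$, Low picks $\alpha_i\in\cG_D$ with $\alpha_i\le u$, and then High picks $\beta_i\in\cG_D$ with $\beta_i\ge u$. Each player's sequence must be nondecreasing. Low maximizes, and High minimizes, the payoff
\[
\sum_{i\in D}\cos\bigl(t_i(T_i-\alpha_i+r)\bigr),\qquad t_i:=\frac{\pi}{\beta_i-\alpha_i+2r}.
\]
Let $W_D(u,r)$ be the value of this finite game of perfect information. Let $\widehat u_D(r)$ be the least $u\in\cG_D$ with $W_D(u,r)>0$, or $\max\cG_D$ if there is none.
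\end{definition}

\noindent\textbf{\GAMEFIT{} (for arbitrary leakage).} Partition $[n]$ into consecutive blocks with lengths in $[m,2m]$, and on each block $D$ do the following.
\begin{description}
\item[Step I (Pilot and scale).] Put $\widetilde u_D:=\widehat u_D(r(\Psi))$ and
$\widehat s_D:=\bigl(|D|^{-1}\sum_{i\in D}(T_i-\widetilde u_D)^2\bigr)^{1/2}+\sqrt{r(\Psi)}$.
\item[Step II (Calibrated game).] Put $u^*_D:=\widehat u_D(r(\widehat s_D))$.
\item[Step III (Safeguard).] For $i\in D$, let $\widehat\mu_i$ be the point of $[T_i-\log N,\,T_i+\log N]$ nearest to $u^*_D$.
\end{description}

Each game is solved by backward induction. The state consists of the two previous moves, so there are $O(m)$ states per index, and running minima and maxima update all of them in $O(m)$ operations. There are $O(\sqrt m)$ games per block. Hence \GAMEFIT{} takes $O(nm^{3/2})=O(n^{5/2})$ arithmetic operations and cosine evaluations.

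\subsection{Intuition for the three \GAMEFIT{} steps}

Whatever the adversary does,
\begin{equation}\label{eq:inv}
|T_i-\mu_i|\le|\eps_i|,\qquad\text{with equality when }|\eps_i|\le\eta .
\end{equation}
Thus $\cos(t(T_i-\mu_i))$ usually equals $\cos(t\eps_i)$, whose mean is $e^{-\sigma^2t^2/2}>0$. Suppose the signal is constant and equals either $x$ or $y>x$. At the frequency $t=\pi/(y-x)$ we have $\cos(t(T_i-x))=-\cos(t(T_i-y))$. The sign of an average of cosines therefore decides between $x$ and $y$.

For this to work, $e^{-\sigma^2t^2/2}$ must exceed two quantities. One is the probability that $|\eps_i|>\eta$, which is roughly $e^{-\eta^2/(2\sigma^2)}$. The other is the sampling error in a block, which is roughly $N^{-1/2}$. Together they allow $\sigma t$ to be about $\Lambda$, and so locate the signal to within about $\pi\sigma/(2\Lambda)$.

The game deals with Challenge III. Low proposes the monotone signal $\alpha_i-r$, and High proposes $\beta_i+r$. A player who has the true signal on their side wins by playing it, whatever the opponent does. We are therefore free to interleave the moves, and this turns a search over pairs of monotone sequences into a dynamic program. Step I learns $\sigma$ using a conservative frequency, Step II uses the nearly optimal frequency, and Step III limits the loss on the few blocks where the signal is steep or the errors are atypical.

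\section{Analysis of \ASCIFIT{} and \GAMEFIT: Upper bounds}\label{sec:upper}

Our first bound shows that \ASCIFIT{} degrades gradually as information leaks.

\begin{theorem}[\ASCIFIT{} under leakage]\label{thm:ascifit}
Under \eqref{eq:standing}, for every $B\ge0$,
\[
\cR(\widehat\bmu_{\mathrm{ascifit}})^{1/2}\le\Bigl(1+Ce^{-\eta^2/(4\Psi^2)}\Bigr)\,\sigma\sqrt{\frac{2B}n}+CN^{-1/3}.
\]
\end{theorem}

The proof couples the reflected errors $\omega_i\eps_i$ with independent Gaussian errors, at a mean squared distance of at most $2\sigma^2B/n$ per coordinate. It then follows this perturbation through the three steps. At $B=0$ we recover the rate $(V/n)^{2/3}$ of \citet[Theorem~9]{SN}, now in expectation and with no bound on $n^{-1}\sum_i\mu_i^2$.

When $B$ is of order $n$, Theorem~\ref{thm:ascifit} gives only a constant. The next bound does not depend on $B$.

\begin{theorem}[\GAMEFIT{} against an unrestricted adversary]\label{thm:game}
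Assume \eqref{eq:standing}. There is a constant $\Lambda_0$, depending only on $\psi,\Psi,\eta_0$, such that whenever $\Lambda\ge\Lambda_0$, for every $B\in[0,\infty]$,
\[
\cR(\widehat\bmu_{\mathrm{gamefit}})^{1/2}\le\bigl(1+C\Lambda^{-1/2}\bigr)\frac{\pi\sigma}{2\Lambda}.
\]
\end{theorem}

\begin{remark}
Neither estimator uses $\sigma$ or $B$. To pick the better of the two, one needs to know which term of $\kappa$ is smaller. The tuning of \GAMEFIT{} is designed for the asymptotic constant, and the threshold $\Lambda_0$ produced by our proof is large.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We begin with an exact construction. In this section $C_0$ is the absolute constant of Lemma~\ref{lem:adv}.

\begin{theorem}[Two signals with the same law]\label{thm:nonid}
Let $\eta,\sigma>0$ and $0<a\le1/2$, and suppose that $\lambda:=\pi/(2a)$ satisfies
\[
\lambda^2-6\log\lambda\ge\eta^2/\sigma^2+30 .
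\]
Let $\bar\mu$ be the least integer multiple of $2a\sigma$ with $\bar\mu-a\sigma\ge\eta$. Then there are two couplings $(\xi^+,\eps^+)$ and $(\xi^-,\eps^-)$ of a uniform random sign with a $\cN(0,\sigma^2)$ variable, such that
\[
\xi^+(\bar\mu+a\sigma)+\eps^+\ \overset{d}{=}\ \xi^-(\bar\mu-a\sigma)+\eps^-
\qquad\text{and}\qquad
I(\xi^\pm;\eps^\pm)\le\frac{a^2}2(1+C_0a).
\]
\end{theorem}

For example, $\eta=10\sigma$ and $a=1/8$ satisfy the hypothesis. So no amount of data from \eqref{eq:mix} distinguishes the constant signal $10.125\,\sigma$ from the constant signal $10.375\,\sigma$. In both hypotheses the labels are i.i.d.\ uniform, the errors are i.i.d.\ Gaussian with known variance, and the two mixture components are more than twenty standard deviations apart. The only assumption dropped is that each label is independent of its own error. As $\eta/\sigma\to\infty$, the theorem allows a gap of $2a\sigma=(1-o(1))\pi\sigma^2/\eta$.

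Here is the idea, with $\sigma=1$. By reflecting the errors, the adversary can add to the density $\phi$ any odd function that is bounded in absolute value by $\phi$. With suitable choices, the densities of $\mu+\omega\eps$ under two signals $2a$ apart agree up to a parity defect, of size roughly $e^{-\lambda^2/2}$. The defect can be moved along the real line, as long as the Gaussian density is large enough to carry it. When $\lambda$ slightly exceeds $\bar\mu$, it can be moved all the way to the origin. There we arrange for it to be an odd function, and the random outer sign erases it.

For stronger signals the defect cannot be moved that far. It is still undetectable from $N$ observations once $\lambda^2$ slightly exceeds $\log N$. The two cases combine into one bound.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Assume \eqref{eq:standing}. Let $0<a\le\min\{1/2,\,1/(4\sigma)\}$ and $\lambda:=\pi/(2a)$. If
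\begin{equation}\label{eq:lbcond}
\lambda^2-6\log\lambda\ge\Lambda^2+30\qquad\text{and}\qquad B\ge\frac{na^2}2(1+C_0a),
\end{equation}
then $\cM\ge(1-a)\sigma^2a^2$. This holds even if the adversary is restricted to Example~\ref{ex:mix}, with independent pairs $(\xi_i,\eps_i)$ and uniform signs $\xi_i$.
\end{theorem}

To first order, the two conditions in \eqref{eq:lbcond} say that $a^2\le\kappa$. Comparison with Theorems~\ref{thm:ascifit} and~\ref{thm:game} then gives Theorem~\ref{thm:main}; see Appendix~\ref{app:main}.

\begin{remark}
All signals in the proof take values in $[\eta,\eta+V]$. For fixed $\eta$ and $V$, they therefore satisfy the bounded second moment assumption of \citet{SN}.
\end{remark}

\section{Conclusion}\label{sec:conc}

The \ASCI{} guarantee extends to signs that act on the signal alone, as long as they share $O(n^{1/3}V^{2/3})$ nats with the errors. Beyond this point the minimax risk grows in proportion to $B/n$, until it saturates at order $1/\Lambda^2$. Under \eqref{eq:standing} we have found the order of the risk for all parameter values, and its leading constant when $\eta$ and $n/V$ diverge and the leakage term dominates. We have not found the leading constant for fixed $\eta$. We also do not know whether one estimator can attain both constants without knowing which regime it is in. Finally, our proofs use the Gaussian law in an essential way, and errors whose characteristic function decays polynomially would need a different analysis.

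\appendix

\section{Mathematical preliminaries}

We use two published results.

\begin{theorem}[{\citealp[Theorem~2.2(ii)]{Zhang}}]\label{thm:zhang}
Let $Y_1,\dots,Y_n$ be independent, with means $F_1\le\dots\le F_n$ and variances at most $\sigma^2$. Then, for an absolute constant $C_1$,
\[
\E\nn{\Pi\mathbf Y-\bF}^2\le C_1\left\{\left(\frac{\sigma^2(F_n-F_1)}n\right)^{2/3}+\frac{\sigma^2(1+\log n)}n\right\}.
\]
\end{theorem}

\begin{theorem}[\citealp{Tal}]\label{thm:tal}
For every probability measure $Q$ on $\mathbb R^n$ there is a coupling of $\bzeta\sim Q$ and $\bz\sim\cN(0,\sigma^2\mathrm{Id})$ with
$\E\sum_i(\zeta_i-z_i)^2\le2\sigma^2\,\mathrm{KL}\bigl(Q\,\|\,\cN(0,\sigma^2\mathrm{Id})\bigr)$.
\end{theorem}

The next lemma is a quantitative form of calculations in \citet[Appendix~A]{SN}. Write $P(x):=2\Phi(x)-1$.

\begin{lemma}[Properties of $\nu$ and $G$]\label{lem:nu}
Let $K_1:=1/P(\eta/\Psi)$ and $K_2:=2\phi(\eta/\Psi)/P(\eta/\Psi)$. On $\mathbb R\times[\psi,\Psi]$, the function $\nu(u,s)$ is $K_1$-Lipschitz in $u$ and $K_2$-Lipschitz in $s$. Moreover:
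\begin{enumerate}
\item[(i)] $G(s')-G(s)\ge c(s'-s)$ whenever $\psi\le s\le s'\le\Psi$.
\item[(ii)] The function $g(u):=\sigma^2+\nu(u,\sigma)^2-u^2$ is $C\eta$-Lipschitz on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives $\partial_\mu f=P(\mu/s)$ and $\partial_sf=2\phi(\mu/s)$. The function $\nu$ is continuous, and equals $\eta$ where $u\le f(\eta,s)$. Elsewhere, with $x:=\nu/s\ge\eta/\Psi$, implicit differentiation gives
\[
\partial_u\nu=\frac1{P(x)},\qquad \partial_s\nu=-\frac{2\phi(x)}{P(x)}.
\]
This proves the two Lipschitz bounds.

For (i), the derivative $\partial_s(s^2+\nu^2)$ is either $2s$ or $2s\{1-2x\phi(x)/P(x)\}$. The ratio $P(x)/(2x\phi(x))=\int_0^1e^{x^2(1-y^2)/2}\,dy$ is increasing and exceeds $1$ for $x>0$. Since $x\ge\eta_0/\Psi$, the derivative is at least $c$.

For (ii), on $[0,f(\eta,\sigma))$ we have $|g'(u)|=2u\le2(\eta+\sigma)\le C\eta$. Above this interval $u=\sigma\{2\phi(x)+xP(x)\}$, and so
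\[
g'(u)=2\sigma\left\{\frac{x(1-P(x)^2)}{P(x)}-2\phi(x)\right\}.
\]
This is bounded on $x\ge\eta_0/\Psi$.
\end{proof}

We also need Assouad's argument, in a form that keeps the constant.

\begin{lemma}[Hypercube bound]\label{lem:assouad}
Let $D_1,\dots,D_k$ partition $[n]$. For $\mathbf s\in\{-,+\}^k$, let $\bmu^{\mathbf s}$ equal $\bar\mu_j+s_ja\sigma$ on $D_j$. Suppose that under $\mathbf s$ the $R_i$ are independent, with law $Q_{j,s_j}$ for $i\in D_j$. If
$|D_j|\,\mathrm{KL}(Q_{j,+}\|Q_{j,-})\le2\delta^2$ for every $j$, with $\delta\ge0$, then every estimator satisfies
\[
\max_{\mathbf s}\E_{\mathbf s}\nn{\widehat\bmu-\bmu^{\mathbf s}}^2\ge(1-\delta)\sigma^2a^2 .
\]
\end{lemma}

\begin{proof}
Let $i\in D_j$, and let $\mathbf s,\mathbf s'$ differ only in coordinate $j$. By Pinsker's inequality, their data laws are within $\delta$ in total variation. Also $(\widehat\mu_i-\mu_i^{\mathbf s})^2+(\widehat\mu_i-\mu_i^{\mathbf s'})^2\ge2\sigma^2a^2$. Integrating against the minimum of the two laws shows that the two risks at index $i$ sum to at least $2(1-\delta)\sigma^2a^2$. Now average over $\mathbf s$ and $i$.
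\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:ascifit}}

We may assume $B<\infty$. Put $\zeta_i:=\omega_i\eps_i$. Under the product of the marginal laws of $\bom$ and $\beps$, the vector $\bzeta$ would be $\cN(0,\sigma^2\mathrm{Id})$. By data processing, the divergence of the actual law of $\bzeta$ from $\cN(0,\sigma^2\mathrm{Id})$ is at most $I(\bom;\beps)\le B$. The estimator depends on the data only through $T_i=|\mu_i+\zeta_i|$. By Theorem~\ref{thm:tal}, we may therefore work on a space that carries $\bz\sim\cN(0,\sigma^2\mathrm{Id})$ with $\E\nn{\bzeta-\bz}^2\le2\sigma^2B/n$.

Let $T_i^0:=|\mu_i+z_i|$. These variables are independent. Their means $F_i:=f(\mu_i,\sigma)$ are nondecreasing, with $F_n-F_1\le V$. Their variances are $g(F_i)=\sigma^2+\mu_i^2-F_i^2\le\sigma^2$. Define
\[
\Delta:=\nn{\bzeta-\bz}+\nn{\Pi\bT^0-\bF},\qquad
\Delta':=\Bigl|\nn{\bT^0-\bF}^2-\frac1n\sum_{i=1}^ng(F_i)\Bigr|.
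\]
If $z_i'$ is an independent copy of $z_i$, Jensen's inequality gives $\E(T_i^0-F_i)^4\le\E(z_i-z_i')^4=12\sigma^4$. Together with Theorem~\ref{thm:zhang} and $N\le n$, this yields
\begin{equation}\label{eq:Delta}
\|\Delta\|_{L^2}\le\sigma\sqrt{2B/n}+CN^{-1/3},\qquad \|\Delta'\|_{L^2}\le Cn^{-1/2}\le CN^{-1/3}.
\end{equation}
Both the absolute value and $\Pi$ are $1$-Lipschitz. Hence $\nn{\bT-\bT^0}\le\Delta$ and $\nn{\widehat\bT-\bF}\le\Delta$.

We next show that
\begin{equation}\label{eq:sigmahat}
|\widehat\sigma-\sigma|\le C\eta\,(\Delta+\Delta').
\end{equation}
This is immediate if $\Delta+\Delta'>1$, because $|\widehat\sigma-\sigma|\le\Psi$. Suppose that $\Delta+\Delta'\le1$. Since $\Pi$ projects onto a convex cone, $\nn{\bT}^2=\nn{\widehat\bT}^2+\nn{\bT-\widehat\bT}^2$. Therefore
\[
G(\sigma)-\nn{\bT}^2=\frac1n\sum_{i=1}^ng(\widehat T_i)-\nn{\bT-\widehat\bT}^2 .
\]
Each $\widehat T_i$ is an average of some of the $T_j$, so it is nonnegative. By Lemma~\ref{lem:nu}(ii), the first term on the right is within $C\eta\Delta$ of $n^{-1}\sum_ig(F_i)$. Next, $\nn{\bT-\widehat\bT}$ is within $2\Delta$ of $\nn{\bT^0-\bF}$, which is at most $(\Psi^2+1)^{1/2}$. So the second term is within $C\Delta+\Delta'$ of $n^{-1}\sum_ig(F_i)$. Thus $|G(\sigma)-\nn{\bT}^2|\le C\eta(\Delta+\Delta')$. The definition of $\widehat\sigma$ gives $|G(\widehat\sigma)-G(\sigma)|\le2|G(\sigma)-\nn{\bT}^2|$, and Lemma~\ref{lem:nu}(i) now proves \eqref{eq:sigmahat}.

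Finally $\mu_i=\nu(F_i,\sigma)$, so Lemma~\ref{lem:nu} gives
\[
\nn{\widehat\bmu-\bmu}\le K_1\nn{\widehat\bT-\bF}+K_2|\widehat\sigma-\sigma|\le(K_1+C\eta K_2)(\Delta+\Delta').
\]
For $\eta\ge\eta_0$ we have $K_1+C\eta K_2\le1+Ce^{-\eta^2/(4\Psi^2)}$. The theorem follows from \eqref{eq:Delta}. \qed

\subsection{Proof of Theorem~\ref{thm:game}}

We take $\Lambda_0$ as large as is needed below. Since $\log N\ge\Lambda^2$, this also makes $N$ large. Put
\[
\lambda:=\min\{\eta/\sigma,\ \ell\},\qquad \tau:=\lambda/\sigma,\qquad\text{so that}\qquad r(\sigma)=\frac{\pi}{2\tau}=\frac{\pi\sigma}{2\lambda}.
\]
We have $1\le\Lambda/\lambda\le\sqrt{\log N}/\ell\le1+C/\Lambda$. We may also assume that $\lambda\ge4$, that $m\le2N/\log^5N$, and that $d\le1/\log N\le\Lambda^{-2}$.

For a block $D$, let $\mathcal T_D$ be the set of sequences $(t_i)_{i\in D}$ in $[0,\tau]$ whose total variation is at most $w\tau^2$. Let $\mathcal E_D$ be the event that both of the following hold:
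\begin{gather}
\sum_{i\in D}\bigl(\cos(t_i\eps_i)-2\cdot\mathbf 1\{|\eps_i|>\eta\}-\tau d\bigr)>0\qquad\text{for every }(t_i)\in\mathcal T_D,\label{eq:E1}\\
(\sigma-1/\Lambda)^2\le\frac1{|D|}\sum_{i\in D}\eps_i^2\,\mathbf 1\{|\eps_i|\le\eta\}\le\frac1{|D|}\sum_{i\in D}\eps_i^2\le(\sigma+1/\Lambda)^2 .\label{eq:E2}
\end{gather}
This event depends only on the errors, so the adversary has no influence on it.

\begin{lemma}[The errors are typical]\label{lem:event}
For every block $D$, the event $\mathcal E_D$ has probability at least $1-C/\log^4N$.
\end{lemma}

\begin{proof}
Relabel the block as $\{1,\dots,q\}$, where $m\le q\le2m$. Define
\[
S_j(t):=\sum_{i\le j}\bigl(\cos(t\eps_i)-e^{-\sigma^2t^2/2}\bigr),\qquad M:=\int_0^\tau\max_{j\le q}|S_j''(t)|\,dt .
\]
For fixed $t$, $S_j''(t)$ is a sum of independent centered terms with variance at most $3\sigma^4$. The inequalities of Doob and Minkowski give $\|M\|_{L^2}\le2\sigma^2\tau\sqrt{3q}$. Since $S_j(0)=S_j'(0)=0$, each $S_j$ is $M$-Lipschitz and bounded by $M\tau$ on $[0,\tau]$. Summation by parts then gives, for every $(t_i)\in\mathcal T_D$,
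\[
\Bigl|\sum_{i=1}^q\bigl(\cos(t_i\eps_i)-e^{-\sigma^2t_i^2/2}\bigr)\Bigr|
=\Bigl|S_q(t_q)+\sum_{i<q}\bigl(S_i(t_i)-S_i(t_{i+1})\bigr)\Bigr|\le M(\tau+w\tau^2).
\]
Let $U$ count the indices with $|\eps_i|>\eta$. Since $4\le\lambda\le\eta/\sigma$, we have $\E U\le2q\phi(\lambda)/\lambda\le\frac q5e^{-\lambda^2/2}$. Also $\operatorname{Var}U\le q$. The left side of \eqref{eq:E1} is therefore at least $\frac35qe^{-\lambda^2/2}-Z$, where
\[
Z:=M(\tau+w\tau^2)+2|U-\E U|+q\tau d .
\]
As $qd\le w\sqrt{2q}$, we have $\E Z^2\le C\lambda^6q$. By Markov's inequality, \eqref{eq:E1} fails with probability at most
\[
\frac{C\lambda^6e^{\lambda^2}}m\le C\log^3N\cdot\frac N{\log^{12}N}\cdot\frac{\log^5N}N=\frac C{\log^4N}.
\]

The two averages in \eqref{eq:E2} have means in $[\sigma^2-3\sigma^4/\eta^2,\ \sigma^2]$, and $3\sigma^4/\eta^2\le3\sigma^2/\Lambda^2$. Their variances are at most $3\sigma^4/m$. By Chebyshev's inequality, \eqref{eq:E2} fails with probability at most $C\Lambda^2/m\le C/\log^4N$.
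\end{proof}

Call a block \emph{flat} if $\max_D\mu_i-\min_D\mu_i\le1/\log N$.

\begin{lemma}[The game locates the signal]\label{lem:locate}
If $D$ is flat and $\mathcal E_D$ holds, then
\[
|\widehat u_D(r)-\mu_i|\le r+2\Lambda^{-2}\qquad\text{for all }r\ge r(\sigma)\text{ and all }i\in D.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:inv} and \eqref{eq:E2}, $|\bar T_D-\mu_i|\le\sigma+1/\Lambda+1/\log N\le w$. So every $\mu_i$ with $i\in D$ lies between the endpoints of $\cG_D$.

Fix $r\ge r(\sigma)=\pi/(2\tau)$ and $u\in\cG_D$. In any play of the game, $(\alpha_i)$ is monotone in $[\min\cG_D,u]$ and $(\beta_i)$ is monotone in $[u,\max\cG_D]$. Hence $\beta_i-\alpha_i$ is nonnegative and has total variation at most $2w$. On $[0,\infty)$, the map $x\mapsto\pi/(x+2r)$ takes values in $(0,\tau]$ and is $(\tau^2/\pi)$-Lipschitz. Thus every play has $(t_i)\in\mathcal T_D$. By \eqref{eq:inv} and \eqref{eq:E1}, every play satisfies
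\begin{equation}\label{eq:pos}
\sum_{i\in D}\cos\bigl(t_i(T_i-\mu_i+e_i)\bigr)>0\qquad\text{whenever all }|e_i|\le d .
\end{equation}

Suppose that $u\ge\max_D\mu_i+r$. Low can take $\alpha_i$ to be $\mu_i+r$ rounded down to the grid, and this is a legal sequence. Whatever High does, the payoff has the form \eqref{eq:pos}. Hence $W_D(u,r)>0$.

Suppose instead that $u\le\min_D\mu_i-r$. High can take $\beta_i$ to be $\mu_i-r$ rounded up to the grid. Since $t_i(\beta_i-\alpha_i+2r)=\pi$,
\[
\cos\bigl(t_i(T_i-\alpha_i+r)\bigr)=-\cos\bigl(t_i(T_i-\beta_i-r)\bigr).
\]
Whatever Low does, the payoff is the negative of a sum of the form \eqref{eq:pos}. Hence $W_D(u,r)<0$.

The second case, together with $\max\cG_D\ge\max_D\mu_i$, gives $\widehat u_D(r)\ge\min_D\mu_i-r$. If some grid point is at least $\max_D\mu_i+r$, the first case gives $\widehat u_D(r)\le\max_D\mu_i+r+d$. If there is no such grid point, this inequality is trivial. The lemma follows because $d+1/\log N\le2\Lambda^{-2}$.
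\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $D$ be flat and suppose that $\mathcal E_D$ holds. We have $c/\Lambda\le r(\sigma)\le r(\Psi)\le C/\Lambda$. By Lemma~\ref{lem:locate}, $|\widetilde u_D-\mu_i|\le C/\Lambda$ on $D$. By \eqref{eq:inv} and \eqref{eq:E2}, the root mean square of $T_i-\widetilde u_D$ over $D$ is then within $C/\Lambda$ of $\sigma$. For large $\Lambda$ we have $C/\Lambda\le\sqrt{r(\Psi)}$, and so
\[
\sigma\le\widehat s_D\le\sigma+C\Lambda^{-1/2}.
\]
For $s\ge\sigma$ we have $r(\sigma)\le r(s)\le(s/\sigma)^2r(\sigma)$. Lemma~\ref{lem:locate} holds for all $r\ge r(\sigma)$ at once, so it applies to the random value $r(\widehat s_D)$. It gives
\[
|u_D^*-\mu_i|\le\bar r:=\bigl(1+C\Lambda^{-1/2}\bigr)\frac{\pi\sigma}{2\Lambda},\qquad i\in D .
\]

Now let $D$ be any block and let $i\in D$. Projection onto $[T_i-\log N,T_i+\log N]$ is $1$-Lipschitz, and its range has length $2\log N$. By \eqref{eq:inv}, it moves $\mu_i$ by at most $(|\eps_i|-\log N)_+$. Consequently
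\[
|\widehat\mu_i-\mu_i|\le\bar r+2\log N\cdot\mathbf 1\{D\text{ is not flat, or }\mathcal E_D\text{ fails}\}+(|\eps_i|-\log N)_+ .
\]
At most $V\log N$ blocks are not flat. They contain a fraction at most $2m\log N/N\le4/\log^4N$ of the indices. Also $\E(|\eps_i|-\log N)_+^2\le3\sigma^4/\log^2N$. By Lemma~\ref{lem:event} and Minkowski's inequality,
\[
\bigl(\E\nn{\widehat\bmu-\bmu}^2\bigr)^{1/2}\le\bar r+\frac C{\log N}\le\bar r+\frac C{\Lambda^2}.
\]
This proves the theorem.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Mathematical preliminaries}

In this subsection $\sigma=1$, $0<a\le1/2$ and $\lambda=\pi/(2a)\ge\pi$. Following \citet{LSS}, consider the alternating series
\[
h(x):=\phi(x)+2\sum_{j\ge1}(-1)^j\phi(x+2ja),\qquad
\theta(x):=\sum_{j\in\mathbb Z}(-1)^j\phi(x+2ja).
\]

\begin{lemma}[Properties of $h$ and $\theta$]\label{lem:h}
The function $\theta$ is even, and $\theta(x+2a)=-\theta(x)$. For all $x\in\mathbb R$,
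\begin{gather}
h(x)+h(-x)=2\theta(x),\qquad (\phi+h)(x+a)=(\phi-h)(x-a),\label{eq:hid}\\
|\theta(x)|\le\frac2ae^{-\lambda^2/2}.\label{eq:theta}
\end{gather}
For all $x\ge0$,
\begin{gather}
\phi(x)-|h(x)|\ge2a^2\phi(x+2a),\label{eq:room}\\
|h(x)-ax\phi(x)|\le\frac{a^2}2(x^2+5)\phi(x).\label{eq:lin}
\end{gather}
\end{lemma}

\begin{proof}
The symmetries of $\theta$ and the identities \eqref{eq:hid} follow by reindexing the series. Poisson summation gives
\[
\theta(x)=\frac1a\sum_{k\ge0}e^{-(2k+1)^2\lambda^2/2}\cos\bigl((2k+1)\lambda x\bigr),
\]
and \eqref{eq:theta} follows because $\lambda\ge\pi$.

Let $x\ge0$. The series $(\phi+h)(x)=2\sum_{j\ge0}(-1)^j\phi(x+2ja)$ alternates with decreasing terms. Hence
\[
(\phi+h)(x)\ge2\{\phi(x)-\phi(x+2a)\}\ge2(1-e^{-2a^2})\phi(x)\ge2a^2\phi(x).
\]
Since $(\phi-h)(x)=(\phi+h)(x+2a)$ by \eqref{eq:hid}, this proves \eqref{eq:room}.

For \eqref{eq:lin}, let $q_0(u):=(-1)^{\lfloor u/(2a)\rfloor}$, $q_1(u):=-a+\int_0^uq_0$ and $q_2(u):=\int_0^uq_1$. These functions have period $4a$, and $|q_2|\le a^2/2$. Two integrations by parts give
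\[
h(x)=-\int_0^\infty q_0(u)\phi'(x+u)\,du=ax\phi(x)-\int_0^\infty q_2(u)\phi'''(x+u)\,du .
\]
Finally, $\int_x^\infty|\phi'''|\le\int_x^\infty(y^3+3y)\phi(y)\,dy=(x^2+5)\phi(x)$.
\end{proof}

By the second identity in \eqref{eq:hid}, the perturbations $h$ and $-h$ would make two signals $2a$ apart look identical. But reflections can only produce odd perturbations, and the even part of $h$ is $\theta$. For $L\ge0$ we correct this by defining
\begin{equation}\label{eq:hL}
h_L(x):=h(x)-\theta(x)\bigl(\mathbf 1\{x<L\}+\mathbf 1\{x<-L\}\bigr).
\end{equation}
By \eqref{eq:hid}, $h_L(x)$ equals $h(x)$ for $x>L$, equals $\frac12\{h(x)-h(-x)\}$ for $|x|<L$, and equals $-h(-x)$ for $x<-L$. So $h_L$ is odd. Here and below we ignore finitely many points. Call $L$ \emph{admissible} if $L=0$ or $\sup|\theta|\le a^2\phi(L+2a)$.

\begin{lemma}[The adversaries]\label{lem:adv}
Let $L$ be admissible, and let $v$ be either $h_L/\phi$ or $-h_L/\phi$. Then $|v|\le1$. Let $\eps\sim\cN(0,1)$, and given $\eps$ let $\xi=\pm1$ with probability $\frac12(1\pm v(\eps))$. Then $\xi$ is uniform and independent of $\zeta:=\xi\eps$, and $\zeta$ has density $\phi(1+v)$. Moreover, for an absolute constant $C_0$,
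\[
I(\xi;\eps)\le\frac{a^2}2(1+C_0a).
\]
\end{lemma}

\begin{proof}
For $x>0$, admissibility gives $|h_L(x)-h(x)|\le a^2\phi(x+2a)$. By \eqref{eq:room}, \eqref{eq:lin} and oddness, we obtain for all $x$ that
\[
|h_L(x)|\le\phi(x),\qquad \Bigl|\frac{h_L(x)}{\phi(x)}-ax\Bigr|\le\frac{a^2}2(x^2+7).
\]
In particular $\|v(\eps)\|_{L^2}\le a+5a^2$ and $\|v(\eps)\|_{L^4}\le4a$.

The joint density of $(\xi,\zeta)$ at $(1,z)$ is $\frac12\phi(z)(1+v(z))$. At $(-1,z)$ it is $\frac12\phi(-z)(1-v(-z))$, which is the same number because $v$ is odd. This proves the distributional claims. Since $\xi$ is uniform,
\[
I(\xi;\eps)=\frac12\E\bigl[(1+v)\log(1+v)+(1-v)\log(1-v)\bigr]
=\sum_{k\ge1}\frac{\E v^{2k}}{2k(2k-1)}\le\frac12\E v^2+\E v^4,
\]
where $v=v(\eps)$. The two moment bounds complete the proof.
\end{proof}

Fix a midpoint $\bar\mu$ and admissible numbers $L,L'$. We compare two hypotheses for one observation $R=\xi\mu+\eps=\xi(\mu+\zeta)$:
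\begin{equation}\label{eq:hyp}
H_-:\ \mu=\bar\mu-a,\ \ v=h_L/\phi;\qquad\qquad H_+:\ \mu=\bar\mu+a,\ \ v=-h_{L'}/\phi .
\end{equation}
Under either hypothesis $R=\xi(\bar\mu+X)$, where $\xi$ is a uniform sign that is independent of $X:=\mu+\zeta-\bar\mu$. The two densities of $X$ are $p_-(x)=(\phi+h_L)(x+a)$ and $p_+(x)=(\phi-h_{L'})(x-a)$. Substitute \eqref{eq:hL}, and use \eqref{eq:hid} and $\theta(x-a)=-\theta(x+a)$. This gives
\begin{equation}\label{eq:diff}
\begin{split}
p_+(x)-p_-(x)=\theta(x+a)\bigl[&\mathbf 1\{x<L-a\}+\mathbf 1\{x<-L-a\}\\
&-\mathbf 1\{x<L'+a\}-\mathbf 1\{x<a-L'\}\bigr].
\end{split}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:nonid}}

By scaling, assume that $\sigma=1$. Then $\eta+a\le\bar\mu<\eta+3a$. In \eqref{eq:hyp} take
\[
L:=\bar\mu+a,\qquad L':=\bar\mu-a .
\]
By \eqref{eq:theta}, both numbers are admissible if $\frac2ae^{-\lambda^2/2}\le a^2\phi(\eta+6a)$. Since $1/a=2\lambda/\pi$, this inequality is equivalent to
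\[
\lambda^2-6\log\lambda\ge\eta^2+12a\eta+36a^2+2\log\frac{16\sqrt{2\pi}}{\pi^3}.
\]
The hypothesis implies $\lambda\ge\eta$, so $12a\eta\le6\pi<19$. Also $36a^2\le9$, and the last term is less than $1$. Hence $L$ and $L'$ are admissible, and Lemma~\ref{lem:adv} provides the two couplings and the information bound.

Since $L-a=L'+a$, the first and third indicators in \eqref{eq:diff} cancel. Writing $y=\bar\mu+x$, we find that the two densities of $\bar\mu+X$ differ by
\[
-\theta(y-\bar\mu+a)\,\mathbf 1\{|y|<2a\}=-(-1)^{\bar\mu/(2a)}\,\theta(y+a)\,\mathbf 1\{|y|<2a\}.
\]
Here we used that $\bar\mu/(2a)$ is an integer. This function of $y$ is odd, because $\theta(-y+a)=\theta(y-a)=-\theta(y+a)$. The density of $R=\xi(\bar\mu+X)$ is the even part of the density of $\bar\mu+X$. It is therefore the same under $H_+$ and $H_-$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both cases below we take $\bom=\bxi$, and the pairs $(\xi_i,\eps_i/\sigma)$ are independent and of the kind given by Lemma~\ref{lem:adv}. Thus $I(\bom;\beps)=\sum_iI(\xi_i;\eps_i)\le B$, by \eqref{eq:lbcond}.

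\medskip\noindent\emph{Case 1: $\Lambda^2=\eta^2/\sigma^2$.} Theorem~\ref{thm:nonid} gives two constant signals $\bar\mu\pm a\sigma$ in $[\eta,\eta+4a\sigma]\subseteq[\eta,\eta+V]$ with the same data law. Lemma~\ref{lem:assouad} with $k=1$ and $\delta=0$ gives $\cM\ge\sigma^2a^2$.

\medskip\noindent\emph{Case 2: $\Lambda^2=\log N$.} Take $L=L'=0$ in \eqref{eq:hyp}. Then \eqref{eq:diff} becomes
\[
p_+(x)-p_-(x)=-2\theta(x+a)\,\mathbf 1\{|x|<a\}.
\]
For $|x|<a$ we have $0<x+a<1$, so \eqref{eq:lin} gives $p_-(x)=(\phi+h)(x+a)\ge(1-3a^2)\phi(1)\ge\phi(1)/4$. By \eqref{eq:theta},
\[
\mathrm{KL}(p_+\|p_-)\le\int_{-a}^a\frac{(p_+-p_-)^2}{p_-}\le\frac{128}{a\,\phi(1)}e^{-\lambda^2}\le400\,\lambda e^{-\lambda^2}.
\]
By data processing, the same bound holds for the two laws of $R$, for any midpoint and after multiplication by $\sigma$.

Split $[n]$ into $k:=\lceil V\rceil$ consecutive blocks, each of length at most $\lceil n/k\rceil\le2N$. On block $j$, use the hypotheses \eqref{eq:hyp} multiplied by $\sigma$, with signal values $\bar\mu_j\pm a\sigma$, where $\bar\mu_j:=\eta+(2j-1)a\sigma$. All $2^k$ signals are nondecreasing. They lie in $[\eta,\eta+V]$, because $2ka\sigma\le4a\sigma V\le V$. By \eqref{eq:lbcond},
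\[
2N\cdot400\,\lambda e^{-\lambda^2}\le800\,e^{-30}\lambda^{-5}\le2\lambda^{-2}\le2a^2 .
\]
Lemma~\ref{lem:assouad} with $\delta=a$ gives $\cM\ge(1-a)\sigma^2a^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every lower bound below uses only adversaries from Example~\ref{ex:mix}, and every upper bound holds for all adversaries. This will prove the last sentence of the theorem.

\medskip\noindent\emph{Upper bound in (a).} Theorem~\ref{thm:ascifit} gives $\cM\le C(N^{-2/3}+B/n)$. If $\Lambda\ge\Lambda_0$, Theorem~\ref{thm:game} gives $\cM\le C/\Lambda^2$. If $\Lambda<\Lambda_0$, the estimator $\bT$ has risk at most $\sigma^2\le C/\Lambda^2$, by \eqref{eq:inv}. Taking the smaller bound gives $\cM\le C(N^{-2/3}+\kappa)$.

\medskip\noindent\emph{Lower bound in (a).} The term $N^{-2/3}$ is classical \citep{BT}, and we recall the argument. Take $\bxi=\bom=(1,\dots,1)$. Use $k=\lceil nN^{-2/3}\rceil$ consecutive blocks of length at most $2N^{2/3}$, with midpoints $\eta+(2j-1)a\sigma$, where $a=c_1N^{-1/3}$ and $c_1=\frac14\min\{1,1/\Psi\}$. The signals satisfy \eqref{eq:class}, since $2ka\sigma\le4c_1\Psi V\le V$. The divergence for one block is at most $2N^{2/3}\cdot2a^2\le1/4$. Lemma~\ref{lem:assouad} with $\delta=1/2$ gives $\cM\ge cN^{-2/3}$.

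For the term $\kappa$ we may assume $B>0$. Take $a=\gamma\sqrt\kappa$ with $0<\gamma<1$. Then
\begin{equation}\label{eq:gamma}
a\le\frac{\gamma\pi}{2\Lambda},\qquad \lambda=\frac\pi{2a}\ge\frac\Lambda\gamma,\qquad \frac{na^2}2\le\gamma^2B .
\end{equation}
By \eqref{eq:standing}, $\Lambda^2\ge\min\{\eta_0^2/\Psi^2,\log2\}$. Also $\lambda^2-6\log\lambda\ge\lambda^2/2$ for $\lambda\ge5$. So all hypotheses of Theorem~\ref{thm:lower} hold when $\gamma$ is a small enough constant depending on $\Psi$ and $\eta_0$. That theorem gives $\cM\ge\frac12\psi^2\gamma^2\kappa$.

\medskip\noindent\emph{Part (b).} Along the sequence, $\Lambda\to\infty$ and $N^{-2/3}=o(B/n)$. Since $\eta\to\infty$, Theorem~\ref{thm:ascifit} gives $\cM\le(1+o(1))\,2\sigma^2B/n$. Theorem~\ref{thm:game} gives $\cM\le(1+o(1))\,\pi^2\sigma^2/(4\Lambda^2)$. Hence $\cM\le(1+o(1))\sigma^2\kappa$.

For the converse, fix any $\gamma\in(0,1)$ and again take $a=\gamma\sqrt\kappa$. By \eqref{eq:gamma}, $a\to0$ and $\lambda\to\infty$, with $\lambda^2-\Lambda^2\ge(1-\gamma^2)\lambda^2$. So both conditions in \eqref{eq:lbcond} eventually hold. Theorem~\ref{thm:lower} gives $\liminf\cM/(\sigma^2\kappa)\ge\gamma^2$. Letting $\gamma\uparrow1$ completes the proof. \qed

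\end{document}
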